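\documentclass[12pt]{article}
\title{Ignoring Revocation Can Be Optimal: Lower Bounds for Two-stage Optimization with Recourse and Revocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{model}{Model}
\newtheorem*{hypB}{Hypothesis B}

\newcommand{\E}{\mathbf{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\etal}{{\em et al.}\ }

\begin{document}
\maketitle

\begin{abstract}
In Jiang's model of two-stage optimization with recourse and revocation, a first-stage purchase can be returned at the loss of a $\sigma$ fraction of its price. Never returning anything costs at most a factor $1/\sigma$. We show that this factor can be exactly the best possible.

Our main example is undirected rooted min-cut with one terminal per scenario and an inflation factor $\lambda$ that may grow linearly with the number of vertices. Under a hardness hypothesis for balanced cuts, its revocation version is NP-hard to approximate within $1/\sigma-\epsilon$, even on instances whose recourse version is a single minimum cut computation. The hypothesis follows from the Small-Set Expansion Hypothesis, and also from a 2026 preprint on uniform sparsest cut. An algorithm that never revokes attains $1/\sigma$ whenever $\sigma\le0.316$. Without any hypothesis, the natural LP has integrality gaps approaching $1/\sigma$.

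For fixed $\lambda$, ignoring revocation costs at most a factor $\lambda/(1-\sigma+\sigma\lambda)$. We construct an artificial sub-additive problem whose recourse version is solvable in polynomial time and for which every smaller constant factor is NP-hard.
\end{abstract}

\section{Introduction}

\subsection{Recourse and revocation}
In a two-stage problem with recourse, we buy some elements while knowing only the distribution of the requirements. Once the requirements are revealed, we complete the solution at prices inflated by $\lambda>1$. Boosted sampling \cite{GPRS} and LP rounding \cite{SS} give constant-factor approximations for many such problems.

Jiang \cite{Jiang} added the option of selling first-stage purchases back for a $1-\sigma$ fraction of their price. For set cover and vertex cover he obtained the same ratios as without this option. He also gave a general method: run a $\beta$-approximation for the recourse version and never revoke. This is a $\beta/\sigma$-approximation.

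The loss of $1/\sigma$ looks wasteful. Jiang asked whether the guarantees of the recourse model can be matched in general. He also suggested that his double randomized rounding should extend to any problem whose deterministic version admits randomized rounding. We give negative answers to both, under the assumptions stated below. We know of no published lower bound for this model other than those inherited from the deterministic and recourse problems.

\subsection{The model}
We use the reservation form of the model, which is equivalent to the revocation form \cite{Jiang}. Throughout, $0<\sigma<1$ and $\lambda>1$ are rational, and the scenarios are listed explicitly. Supersets of feasible sets are feasible. All our problems are sub-additive: a union of solutions for two sets of clients serves the union of those sets.

\begin{model}[Recourse and revocation]
Elements have weights $\omega_e\ge0$. We first reserve a set $F_0$. After seeing the scenario, we pay for a subset $F_1\subseteq F_0$ and buy a set $F_2$, so that $F_1\cup F_2$ is feasible for the scenario. The cost is
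\[
\sigma\,\omega(F_0)+(1-\sigma)\,\E[\omega(F_1)]+\lambda\,\E[\omega(F_2)],
\]
and $\opt$ denotes its minimum. The recourse version requires $F_1=F_0$.
\end{model}

Since $F_1\subseteq F_0$, every solution satisfies
\begin{equation}\label{eq:used}
\text{cost}\ \ge\ \E[\omega(F_1)+\lambda\,\omega(F_2)].
\end{equation}

\begin{model}[Rooted min-cut]
The elements are the edges of an undirected graph $G$ with a root $r$ and a set $T$ of terminals, $r\notin T$. The scenario is a single terminal $t$, drawn with probability $p_t$. An edge set is feasible if deleting it separates $t$ from $r$. The inflation factor $\lambda$ is part of the input.
\end{model}

The recourse version was introduced by Dhamdhere \etal \cite{DGRS}, and Golovin \etal \cite{GGPRS} gave a 4-approximation for it. We write $F_1^t,F_2^t$ for the sets chosen in scenario $t$, and $\delta(U)$ for the edges with exactly one end in $U$.

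Call an instance \emph{saturated} if $\lambda p_t\ge1$ for every $t\in T$. The recourse version of such an instance is easy. For any solution, $F_0\cup\bigcup_tF_2^t$ separates $T$ from $r$ and weighs no more than the recourse cost. Buying a minimum $r$--$T$ cut in the first stage is therefore optimal.

\subsection{Our results}
\begin{enumerate}
\item Assume Hypothesis B, a statement about the hardness of balanced cuts given in Section \ref{sec:hyp}. For every fixed $\sigma$ and $\epsilon>0$, rooted min-cut with revocation is NP-hard to approximate within $1/\sigma-\epsilon$. This holds on saturated $n$-vertex instances with $\lambda=O(n)$, where Jiang's general method has ratio $1/\sigma$ (Theorem \ref{thm:hard}).

\item All instances of rooted min-cut with revocation admit a $\max\{1/\sigma,\,2\ee/(\ee-1)\}$-approximation. Under Hypothesis B and $\mathrm P\ne\mathrm{NP}$, the approximation threshold is therefore exactly $1/\sigma$ for every $\sigma\le0.316$ (Theorem \ref{thm:alg}).

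\item Unconditionally, Jiang's LP has integrality gap exactly $1/\sigma$ on saturated rooted min-cut instances, although deterministic min-cut has a lossless randomized rounding (Theorem \ref{thm:lp}).

\item The general method loses at most
\[
\rho(\sigma,\lambda)=\frac{\lambda}{1-\sigma+\sigma\lambda}.
\]
There is a sub-additive problem whose recourse version is solvable exactly in polynomial time, and whose revocation version is NP-hard to approximate within $\rho(\sigma,\lambda)-\epsilon$ for all fixed $\sigma$ and $\lambda$ (Theorem \ref{thm:fixed}). This needs no extra hypothesis, but the problem is designed for the purpose.
\end{enumerate}

Section 2 gives the basic construction and the integrality gap. Section 3 proves the hardness of rooted min-cut, and Section 4 gives the matching algorithm. Section 5 treats a fixed inflation factor.

\section{LP rounding, a first lower bound}

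\subsection{Attaching a root to a graph}
Let $J$ be an edge-weighted graph on $N$ vertices, with a probability measure $\mu$ on the vertices. For a vertex set $U$, put
\[
\nu(U)=\mu(U)(1-\mu(U)).
\]
Fix a rational $0<\theta<1/3$. We define an instance $I(J)$ as follows. Add a root $r$, and join it to every vertex $u$ by a \emph{root edge} of weight $\mu(u)$. Set
\[
T=\{t:\mu(t)\ge\theta/N\},\qquad p_t=\mu(t)/\mu(T),\qquad \lambda=N/\theta.
\]
Since $\mu(T)\ge1-\theta$, we have $\mu(t)\le p_t\le2\mu(t)$ for $t\in T$. In particular, the instance is saturated.

Buying all root edges outright is a solution of cost 1. To get most of this money back, we must confine the terminal to a small piece of $J$, so that only the root edges of that piece are needed. Revocation thus pays off when $J$ can be broken up cheaply.

\begin{lemma}\label{lem:root}
\begin{enumerate}
\item[(a)] Suppose that $J$ has a vertex partition $\mathcal P$ with $\sum_{P\in\mathcal P}\mu(P)^2\le\theta$, whose crossing edges have total weight at most $\theta$. Then $I(J)$ has $\opt\le\sigma+3\theta$.
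\item[(b)] Suppose that every vertex set $U$ of $J$ with $\omega(\delta_J(U))\le1/\sigma$ has $\nu(U)\le\theta/3$. Then $I(J)$ has $\opt\ge1-3\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Reserve all root edges and all crossing edges. In scenario $t$, pay for the crossing edges and for the root edges of the part $P_t$ containing $t$. This separates $t$ from $r$. The crossing edges cost at most $\theta$ over both stages. The root edges cost at most
\[
\sigma+\sum_tp_t\,\mu(P_t)\le\sigma+2\sum_{P\in\mathcal P}\mu(P)^2\le\sigma+2\theta.
\]

(b) Take an optimal solution. Its cost is at most 1. Let $F=F_0\cup\bigcup_tF_2^t$. By saturation,
\[
\omega(F)\le\omega(F_0)+\lambda\sum_tp_t\,\omega(F_2^t)\le1/\sigma.
\]
Hence every union $U$ of components of $J-F$ has $\nu(U)\le\theta/3$. If all components had measure below $1/3$, some union would have measure in $[1/3,2/3]$, and so $\nu\ge2/9>\theta/3$. Thus some component $K$ has $\mu(K)\ge1/3$. Then $(1-\mu(K))/3\le\nu(K)\le\theta/3$, so $\mu(K)\ge1-\theta$.

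The terminal $t$ lies in $K$ with probability at least $1-2\theta$. In that case, deleting $F_1^t\cup F_2^t\subseteq F$ leaves $t$ connected to all of $K$. So $F_1^t\cup F_2^t$ contains every root edge at $K$. By \eqref{eq:used}, the cost is at least $(1-2\theta)(1-\theta)\ge1-3\theta$.
\end{proof}

\subsection{The integrality gap}
A cut must meet every path from the terminal to the root. The covering LP of \cite{Jiang} therefore becomes
\begin{align*}
\min\quad&\sigma\sum_e\omega_ex_e+\sum_{t,e}p_t\,\omega_e\big((1-\sigma)y_{t,e}+\lambda z_{t,e}\big)\\
\text{s.t.}\quad&\sum_{e\in P}(y_{t,e}+z_{t,e})\ge1\qquad\text{for all $t\in T$ and all $t$--$r$ paths $P$},\\
&0\le y_{t,e}\le x_e,\quad z_{t,e}\ge0\qquad\text{for all $t,e$}.
\end{align*}

On a saturated instance the gap is at most $1/\sigma$. Indeed, the lengths $\ell_e=x_e+\sum_tz_{t,e}$ put every terminal at distance at least 1 from $r$, and $\sum_e\omega_e\ell_e$ is at most $1/\sigma$ times the LP value. The boundary of a ball around $r$ with a uniformly random radius in $(0,1)$ contains $e$ with probability at most $\ell_e$. We buy this boundary outright.

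For the lower bound we use expanders, as in the flow--cut gap of Leighton and Rao \cite{LR}. There are a constant $\alpha>0$ and arbitrarily large 3-regular graphs $J$ with $|\delta_J(U)|\ge\alpha\min\{|U|,N-|U|\}$ for all $U$ \cite{HLW}. Let $\mu$ be uniform, and give every edge of $J$ weight $3/(\alpha\sigma\theta N)$. Then $\omega(\delta_J(U))\ge3\nu(U)/(\sigma\theta)$. Lemma \ref{lem:root}(b) gives $\opt\ge1-3\theta$.

Let $L=\lfloor\frac12\log_2N\rfloor$, and let $B_t$ be the set of vertices fewer than $L$ hops from $t$ in $J$. Then $|B_t|\le2\sqrt N$. Set $x_e=1$ on root edges and $x_e=1/L$ on edges of $J$. Set $y_{t,e}=x_e$ if $e$ has an end in $B_t$, and set all other variables to zero.

This solution is feasible. A $t$--$r$ path either ends with a root edge at $B_t$, or begins with $L$ edges of $J$ that each have an end in $B_t$. The four edges at any vertex of $J$ contribute $(1+A)/N$ to $\sum_e\omega_ex_e$, where $A=9/(\alpha\sigma\theta L)$. The LP value is therefore at most
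\[
\big(\sigma+2/\sqrt N\big)(1+A).
\]
For fixed $\sigma$ and $\theta$, this tends to $\sigma$ as $N$ grows, and we may then let $\theta\to0$. For $\sigma=1/L$ and $\theta=1/4$, it is $O(1/\log N)$. We have proved the following.

\begin{theorem}\label{thm:lp}
For every fixed $\sigma$, the supremum of the integrality gap over saturated rooted min-cut instances is $1/\sigma$. If $\sigma$ may depend on the number $n$ of vertices, the gap can be $\Omega(\log n)$.
\end{theorem}

In particular, no rounding scheme has a constant guarantee against this LP that is independent of $\sigma$.

\section{Hardness of rooted min-cut}

\subsection{The hypothesis}\label{sec:hyp}
We need the hardness of approximating sparsest cut when the good cut is balanced.

\begin{hypB}
For every $C\ge1$ there is an $\eta>0$ such that, for every $\gamma>0$, the following two cases are NP-hard to distinguish. The input is a graph $H$ with nonnegative rational edge weights and a rational probability measure $\mu$ on its vertices.
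\begin{itemize}
\item Yes: some set $S$ has $\nu(S)\ge\eta$ and $\omega(\delta_H(S))\le\nu(S)$.
\item No: every set $S$ has $\omega(\delta_H(S))\ge C\nu(S)-\gamma$.
\end{itemize}
\end{hypB}

Either of two results supplies this statement.

The first is a preprint of OpenAI \cite{OAI}, which reduces 3SAT to uniform sparsest cut with any constant gap. After scaling the weights, its Theorem 1.1 gives the two cases with $\mu$ uniform and $\gamma=0$, apart from the condition $\nu(S)\ge\eta$. That condition holds because the cut in the satisfiable case has a constant fraction of the vertices on each side; see Bonnet \cite[Lemma 3]{Bonnet}, who extracts this from \cite[Section 8.3]{OAI}. With these results, Theorem \ref{thm:hard} below is ordinary NP-hardness. We keep the hypothesis explicit because the preprint is recent and we have not verified its proof.

The second is due to Raghavendra, Steurer and Tulsiani \cite[Theorem 3.5, with $q=2$]{RST}. Assume the Small-Set Expansion Hypothesis \cite{RS}. For all small $\xi>0$ and all $\gamma'>0$, they show that it is NP-hard to distinguish the following cases, where the weights are normalized so that the weighted degrees form the measure $\mu$.
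\begin{itemize}
\item Some $S$ has $\mu(S)=1/2$ and $\omega(\delta_H(S))\le\xi$.
\item Every $S$ has $\omega(\delta_H(S))\ge\Pr[X\ge s>Y]-\gamma'$. Here $X,Y$ are standard Gaussians with correlation $1-\xi/2$, and $\Pr[X\ge s]=\mu(S)$.
\end{itemize}
By taking complements, assume $s\ge0$. The Gaussian hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$, so $\Pr[s\le X\le s+\sqrt\xi\,]=\Omega(\sqrt\xi)\,\mu(S)$. Given such an $X$, we have $Y<s$ with constant probability, because $Y$ has conditional mean at most $X$ and conditional standard deviation at least $\sqrt\xi/2$. In the second case, therefore, $\omega(\delta_H(S))\ge\Omega(\sqrt\xi)\,\nu(S)-\gamma'$. Dividing the edge weights by $4\xi$ gives Hypothesis B with $\eta=1/4$, $C=\Omega(1/\sqrt\xi)$ and $\gamma=\gamma'/(4\xi)$.

\subsection{The reduction}
Lemma \ref{lem:root}(a) needs many small pieces, while Hypothesis B provides one cut. We bridge the difference with a Cartesian power. It is standard that such powers preserve sparsity; see, for example, \cite{ST}.

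Fix $\sigma$ and $\theta$, and put
\[
\kappa=\frac{\theta^2}{2},\qquad C=\frac3\theta\Big(1+\frac1{\sigma\kappa}\Big).
\]
Take $\eta$ from Hypothesis B for this $C$. Then put $D=\lceil1/(\theta\eta)\rceil$ and $\gamma=1/D$. All of these are constants.

Given $(H,\mu)$, let $J$ have vertex set $V(H)^D$ and the product measure. For each coordinate $i$, each edge $ab$ of $H$, and each choice of the other coordinates $(u_j)_{j\ne i}$, join the two vertices with $u_i=a$ and $u_i=b$. Give this edge weight
\[
\kappa\,\omega_{ab}\prod_{j\ne i}\mu(u_j).
\]
The reduction outputs $I(J)$. It runs in polynomial time.

\subsection{Analysis}
\paragraph{The Yes case.}
Let $S$ be the promised set. Write $v=\nu(S)\ge\eta$, and let $d=\lceil1/(\theta v)\rceil\le D$. Partition the vertices of $J$ according to which of their first $d$ coordinates lie in $S$. The crossing edges have weight
\[
\kappa d\,\omega(\delta_H(S))\le\kappa dv\le\kappa(1/\theta+v)\le\theta.
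\]
The squared measures of the parts sum to
\[
\big(\mu(S)^2+(1-\mu(S))^2\big)^d=(1-2v)^d\le\ee^{-2/\theta}\le\theta.
\]
Lemma \ref{lem:root}(a) gives $\opt\le\sigma+3\theta$.

\paragraph{The No case.}
Let $U\subseteq V(J)$. For a vertex $u$ of $J$, let $U_{i,u}$ be the set of $a\in V(H)$ such that replacing $u_i$ by $a$ gives a vertex of $U$. Draw $u$ from the product measure. Since $\nu$ is the variance of an indicator, the Efron--Stein inequality \cite{ES} says that
\[
\nu(U)\le\sum_{i=1}^D\E_u[\nu(U_{i,u})].
\]
Consequently,
\[
\omega(\delta_J(U))=\kappa\sum_{i=1}^D\E_u\big[\omega(\delta_H(U_{i,u}))\big]
\ge\kappa\sum_{i=1}^D\big(C\,\E_u[\nu(U_{i,u})]-\gamma\big)
\ge\kappa\big(C\nu(U)-1\big).
\]
If $\omega(\delta_J(U))\le1/\sigma$, the choice of $C$ forces $\nu(U)\le\theta/3$. Lemma \ref{lem:root}(b) gives $\opt\ge1-3\theta$.

\medskip
The ratio $(1-3\theta)/(\sigma+3\theta)$ tends to $1/\sigma$ as $\theta\to0$. This proves our main theorem.

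\begin{theorem}\label{thm:hard}
Assume Hypothesis B. For every fixed $\sigma\in(0,1)$ and $\epsilon>0$, rooted min-cut with recourse and revocation is NP-hard to approximate within $1/\sigma-\epsilon$. This holds even on saturated $n$-vertex instances with $\lambda=O(n)$, whose recourse version is solved exactly by one minimum cut computation.
\end{theorem}

\section{A matching approximation algorithm}
On saturated instances, the general method already matches Theorem \ref{thm:hard} for every $\sigma$. On other instances, combining it with \cite{GGPRS} gives $4/\sigma$. To reach $1/\sigma$, we need a recourse algorithm that loses nothing on the first-stage cost.

\subsection{The algorithm}
Let $\pi_t=\lambda p_t$, and let $m_t$ be the value of a minimum $r$--$t$ cut in $G=(V,E)$. Find a set $U\subseteq V\setminus\{r\}$ minimizing
\[
\Psi(U)=\omega(\delta(U))+\sum_{t\in T\setminus U}\pi_tm_t.
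\]
This is a minimum cut problem: join a new source to each terminal $t$ by an edge of weight $\pi_tm_t$, and separate the source from $r$.

Buy $\delta(U)$ in the first stage and never revoke it. If the terminal lies outside $U$, complete a minimum $r$--$t$ cut of $G$ in the second stage. The cost is at most $\Psi(U)$.

Separating a chosen subset of terminals in the first stage is the strategy of Golovin \etal \cite{GGPRS}. We also borrow from that line of work the use of the laminar (Gomory--Hu) structure of minimum cuts in the residual graph. The point of the next lemma is the coefficient 1 on $\omega(F)$.

\subsection{Analysis}
\begin{lemma}\label{lem:bifactor}
Let $F\subseteq E$, and let $a_t$ be the value of a minimum $r$--$t$ cut in $G-F$. Then
\[
\min_U\Psi(U)\le\omega(F)+\frac{2\ee}{\ee-1}\sum_t\pi_ta_t.
\]
\end{lemma}

\begin{proof}
Write $\omega=f+g$, where $f$ is supported on $F$ and $g$ on $E\setminus F$. For disjoint vertex sets $A,B$, let $\omega(A,B)$ be the weight of the edges between them, and define $f(A,B)$ and $g(A,B)$ likewise.

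\emph{Step 1: a laminar family.}
Let $S_t$ be inclusion-minimal among the sets that contain $t$, avoid $r$, and have $g(\delta(S_t))=a_t$. If $t\in S_u$, submodularity gives
\[
g(\delta(S_t\cap S_u))\le a_t+a_u-g(\delta(S_t\cup S_u))\le a_t,
\]
so $S_t\subseteq S_u$ by minimality. If $t\notin S_u$ and $u\notin S_t$, we use the cut inequality
\[
g(\delta(S_t\setminus S_u))+g(\delta(S_u\setminus S_t))\le a_t+a_u.
\]
It shows that both differences are minimum cuts, so $S_t\cap S_u=\emptyset$. Thus the family is laminar.

Order the terminals by nonincreasing $|S_t|$. Call $u$ a \emph{predecessor} of $t$ if $S_u\supseteq S_t$ and $u$ comes no later than $t$. Let $h_t$ be the sum of $\pi_u$ over the predecessors of $t$, including $t$ itself. The predecessors form a chain, and their intervals $(h_u-\pi_u,h_u]$ partition $(0,h_t]$.

\emph{Step 2: a threshold.}
Fix $\tau\in(0,1/2]$. Say that $t$ is \emph{picked} if $\tau\in(h_t-\pi_t,h_t]$. Let $U_0$ be the union of $S_t$ over the picked terminals. If $h_t\ge\tau$, some predecessor of $t$ is picked, so $t\in U_0$. It follows that, for every vertex $v$,
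\begin{equation}\label{eq:chain}
\sum_{t\notin U_0:\ v\in S_t}\pi_t\le\frac12.
\end{equation}
Indeed, all terminals in this sum are predecessors of the last one, whose $h$-value is below $\tau$.

\emph{Step 3: enlarging $U_0$.}
Let $E[U]$ be the set of edges with both ends in $U$. Among the sets $U_0\subseteq U\subseteq V\setminus\{r\}$, choose one minimizing
\[
\Phi(U)=g(\delta(U))-f(E[U]).
\]
Since $\Phi(U)\le\Phi(U_0)\le\sum_{t\text{ picked}}a_t$, we have
\begin{equation}\label{eq:first}
\omega(\delta(U))\le f\big(E[U]\cup\delta(U)\big)+\sum_{t\text{ picked}}a_t.
\end{equation}
For a terminal $t\notin U$, put $A_t=S_t\setminus U$ and $O_t=V\setminus(U\cup S_t)$. By the choice of $U$,
\[
0\le\Phi(U\cup A_t)-\Phi(U)\le g(A_t,O_t)-\omega(A_t,U).
\]
Also $g(A_t,O_t)\le g(\delta(S_t))=a_t$. Since $A_t$ contains $t$ and avoids $r$,
\[
m_t\le\omega(A_t,U)+g(A_t,O_t)+f(A_t,O_t)\le2a_t+f(A_t,O_t).
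\]
An edge counted in $f(A_t,O_t)$ has both ends outside $U$ and one end in $S_t$. Applying \eqref{eq:chain} to its two ends gives
\[
\sum_{t\notin U}\pi_t\,f(A_t,O_t)\le f(E[V\setminus U]).
\]
These edges are disjoint from those charged in \eqref{eq:first}. Therefore
\begin{equation}\label{eq:psi}
\Psi(U)\le\omega(F)+\sum_{t\text{ picked}}a_t+2\sum_{t:\,h_t<\tau}\pi_ta_t.
\end{equation}

\emph{Step 4: averaging.}
Draw $\tau\in(0,1/2]$ with the increasing density $2\ee^{2\tau}/(\ee-1)$. For a terminal $t$, let $s=\min\{h_t,1/2\}$. Then
\[
\Pr[t\text{ is picked}]\le\pi_t\,\frac{2\ee^{2s}}{\ee-1},
\qquad
\Pr[h_t<\tau]=\frac{\ee-\ee^{2s}}{\ee-1}.
\]
The expected coefficient of $a_t$ in \eqref{eq:psi} is thus at most $2\ee\,\pi_t/(\ee-1)$. Some value of $\tau$ gives the stated bound.
\end{proof}

Apply the lemma with $F$ equal to the reserved set $F_0$ of an optimal solution. The set $F_2^t$ separates $t$ from $r$ in $G-F_0$, so $a_t\le\omega(F_2^t)$. The algorithm therefore pays at most
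\[
\frac1\sigma\cdot\sigma\,\omega(F_0)+\frac{2\ee}{\ee-1}\cdot\lambda\,\E[\omega(F_2)].
\]
Together with Theorem \ref{thm:hard}, this determines the threshold.

\begin{theorem}\label{thm:alg}
Rooted min-cut with recourse and revocation has a deterministic polynomial-time $\max\{1/\sigma,\,2\ee/(\ee-1)\}$-approximation that never revokes. If Hypothesis B holds and $\mathrm P\ne\mathrm{NP}$, then $1/\sigma$ is the best constant ratio achievable in polynomial time for every fixed $\sigma\le(\ee-1)/(2\ee)=0.316\ldots$.
\end{theorem}

\section{Other problems, a fixed inflation factor}

\subsection{The general method revisited}
Write $\rho=\rho(\sigma,\lambda)$, so that $1/\rho=\sigma+(1-\sigma)/\lambda$ and $\rho>1$. For an optimal solution with revocation, let $W=\omega(F_0)$, $X=\E[\omega(F_1)]$ and $Z=\E[\omega(F_2)]$.

This solution yields two recourse solutions. Buying $F_0$ first and $F_2$ later costs $W+\lambda Z$. Buying nothing first and $F_1\cup F_2$ later costs at most $\lambda X+\lambda Z$. Average these bounds with the weights $\rho\sigma$ and $\rho(1-\sigma)/\lambda$, which sum to 1. The result is
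\[
\rho\sigma W+\rho(1-\sigma)X+\lambda Z\le\rho\cdot\opt.
\]
This sharpens Jiang's bound.

\begin{lemma}\label{lem:general}
A $\beta$-approximation for the recourse version is a $\beta\rho(\sigma,\lambda)$-approximation for the version with revocation.
\end{lemma}

\subsection{A problem on which the bound is tight}
The next problem offers two ways to serve a client. A \emph{pass} is easy to find, but its parts cannot be revoked independently. A \emph{permit} for each zone can be revoked on its own, but a cheap one is hard to find. The weights are fixed by the definition.

\begin{model}[Passes and permits]
We are given a set $[q]$ of zones, a set cover instance and an integer $k\ge1$. Each zone $c$ has the following elements, all listed in the input:
\begin{itemize}
\item an arc $R\to R\cup\{c\}$ of weight $1$, for every $R\subseteq[q]\setminus\{c\}$;
\item a private copy, of weight $1/k$, of every set in the set cover instance.
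\end{itemize}
A pass for $R$ is a directed path from $\emptyset$ to $R$. A permit for $c$ is a cover consisting of at least $k$ of the copies belonging to $c$. A client is a set $Q\subseteq[q]$. It is served by any set of elements that contains a pass for some $R\supseteq Q$, or contains a permit for every $c\in Q$. A scenario is a set of clients, all of which must be served.
\end{model}

This problem is sub-additive, and feasibility can be checked in polynomial time.

\paragraph{The recourse version.}
Consider any explicit distribution and any $\lambda$. Let $p_c$ be the probability that some client contains zone $c$. In that event, a feasible set has weight at least 1 among the elements of zone $c$. A solution that spends $b$ on this zone in the first stage thus spends at least
\[
b+\lambda p_c\max\{0,1-b\}\ge\min\{1,\lambda p_c\}
\]
on it in total. The sum of these bounds is attained: buy a pass for $\{c:\lambda p_c\ge1\}$, and later extend it by one arc for each missing zone. So the recourse version is solvable exactly in polynomial time.

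\paragraph{The revocation version.}
Fix $\sigma$, $\lambda$ and $\theta\in(0,1)$. Choose a constant $q$ with
\[
(1+q/\sigma)\exp(-2\theta^2q/\lambda^2)\le\theta.
\]
It is NP-hard to distinguish set cover instances that have a cover of size $k$ from those in which every cover has size at least $qk$ \cite{BGLR}. Given such an instance, let the scenario be one client $Q$ that contains each zone independently with probability $1/\lambda$. There are $2^q$ scenarios, a constant number.

Suppose that a cover of size $k$ exists. Reserve a permit of weight 1 in every zone, and pay only for those in $Q$. The cost is $\sigma q+(1-\sigma)q/\lambda=q/\rho$.

Suppose instead that every permit weighs at least $q$. A pass for $[q]$ costs $q$, so an optimal solution reserves at most $q/\sigma$ arcs. Let $\mathcal R$ consist of $\emptyset$ and the heads of these arcs. For each fixed $R$, the variable $|R|+\lambda|Q\setminus R|$ has mean $q$. By Hoeffding's inequality and a union bound, with probability at least $1-\theta$,
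\begin{equation}\label{eq:typical}
|R|+\lambda|Q\setminus R|\ge(1-\theta)q\qquad\text{for all }R\in\mathcal R.
\end{equation}

Fix a scenario satisfying \eqref{eq:typical}. Taking $R=\emptyset$ shows that $Q\ne\emptyset$. If $Q$ is served by permits, then $\omega(F_1)+\lambda\omega(F_2)\ge q$. Otherwise it is served by a pass. Let $R\in\mathcal R$ be the head of the last arc of this pass that lies in $F_1$, or $\emptyset$ if there is none. The pass has $|R|$ arcs up to $R$. After $R$ it has at least $|Q\setminus R|$ arcs, all in $F_2$. Hence
\[
\omega(F_1)+\lambda\omega(F_2)\ge|R|+\lambda|Q\setminus R|\ge(1-\theta)q.
\]
By \eqref{eq:used}, $\opt\ge(1-\theta)^2q$. Letting $\theta\to0$ and using Lemma \ref{lem:general}, we obtain the following.

\begin{theorem}\label{thm:fixed}
For passes and permits, the recourse version is solvable exactly in polynomial time. For all fixed $\sigma\in(0,1)$, $\lambda>1$ and $\epsilon>0$, the version with revocation has a polynomial-time $\rho(\sigma,\lambda)$-approximation and is NP-hard to approximate within $\rho(\sigma,\lambda)-\epsilon$.
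\end{theorem}

\section{Concluding Remarks}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method that applies to all sub-additive problems loses a smaller constant factor than ignoring revocation. Under Hypothesis B, the full loss of $1/\sigma$ already occurs for rooted min-cut. These results do not rule out better algorithms for particular problems, such as the Steiner tree and facility location problems in \cite{Jiang}.

Two questions remain for rooted min-cut. Our hard instances use an inflation factor that grows with the graph, and we do not know the threshold for fixed $\lambda$. For $\sigma>(\ee-1)/(2\ee)$, our bounds match on saturated instances but leave a gap between $1/\sigma$ and $2\ee/(\ee-1)$ in general.

\end{document}
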